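# Learning Intervention Studies Without Repeated Items: Sharp Identifiability Bounds for Heterogeneous Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous hidden Markov models (HMMs) combine a constant transition matrix with emission matrices that change over time. The identifiability conditions of Liu and Culpepper (2025) require a repeated instrument with at least as many response patterns as hidden states, together with either stationarity or several items at the first wave. We remove these requirements. We first extend their strict identifiability theorem to single-item designs with absorbing states. We then determine how many states a design without repeated items can support. With $2m$ items of $q$ categories, one per wave, the unrestricted $r$-state model is generically locally identifiable if and only if $r\le q^m-m(q-1)$. For $m\ge3$, one additional wave gives generic global identifiability throughout this range. Without that wave, the largest globally identifiable number of states is $(1-o(1))q^m$. The positive results hold for every pattern of forbidden moves between distinct states. Finally, for a restricted HMM with $K$ attributes and no forgetting, $4K$ binary single-attribute items, one per wave, identify every parameter value, and no shorter schedule does.

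**Keywords:** absorbing states; cognitive diagnosis; heterogeneous hidden Markov models; identifiability

## 1. Introduction

Online tutors seldom ask a learner the same question twice. Their records consist of short responses to different items, collected while the learner's skills are changing. A heterogeneous HMM describes such data by one transition matrix $\mathbf A$ on $r$ hidden states and a separate emission matrix $\mathbf P_t$ for each wave $t$. A higher success rate at a later wave may reflect either learning or an easier item. Conclusions about an intervention therefore depend on whether the responses determine both components.

Much is known when emissions are constant. Allman et al. (2009) derived generic identifiability from Kruskal's (1977) theorem. Huang et al. (2016) showed that logarithmically many observations suffice, and Sharan et al. (2017) obtained the window length $2\lceil\log_q r\rceil+1$ for responses with $q$ categories. Liu et al. (2023) treated restricted HMMs (RHMMs), whose states are attribute profiles. These results do not compare a parameter with alternatives whose emissions vary over time.

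When emissions and transitions both vary, three-way decompositions recover the interior waves up to a separate relabeling at each wave, and further assumptions are needed to align the labels (Chang, 1996; see also Hu & Shum, 2012; Bonhomme et al., 2017). Ma et al. (2026) identify a two-wave diagnostic model with changing items, using at least three items per attribute at each wave.

The closest work is Liu and Culpepper (2025). Their Theorems 1 and 2 assume a positive stationary distribution and an instrument, with at least $r$ response patterns, that is given at two adjacent waves. With one $q$-category item per wave, these theorems cover at most $q$ states, however long the study. Their Theorem 3 permits absorbing states, but needs two booklets at the first wave and repeats one of them. They leave open the case of a reducible chain with one item per wave.

The purpose of this article is to settle that case and to show that the constant transition matrix can itself link the waves. In an even number $T$ of waves, about $q^{T/2}$ states can be identified without repeating an item, and this is optimal. Section 2 treats unrestricted emissions and Section 3 treats RHMMs. Section 4 gives the consequences for assessment design, and Section 5 states what remains open. The proofs are in the appendix.

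## 2. Unrestricted heterogeneous HMMs

### 2.1. Overview

Write $[n]=\{1,\dots,n\}$. Let $Z_1,\dots,Z_T$ be a Markov chain on $[r]$, $r\ge2$, with initial distribution $\boldsymbol\pi$ and row-stochastic transition matrix $\mathbf A$. We do not assume that $\boldsymbol\pi$ is stationary. Given the chain, the responses $Y_t\in[q_t]$ are independent, and the distribution of $Y_t$ is column $Z_t$ of the $q_t\times r$ matrix $\mathbf P_t$. The parameter is $\theta=(\boldsymbol\pi,\mathbf A,\mathbf P_1,\dots,\mathbf P_T)$, and $\Phi(\theta)$ denotes the distribution of the responses.

We use three matrices whose rows are indexed by response patterns and whose $i$th columns are

$$
\begin{aligned}
\mathbf F_t:&\quad P(Y_1,\dots,Y_{t-1},\,Z_t=i),\\
\mathbf B_t:&\quad P(Y_{t+1},\dots,Y_T\mid Z_t=i),\\
\mathbf C_t:&\quad P(Y_t,\dots,Y_T\mid Z_t=i).
\end{aligned}
$$

Thus $\mathbf C_t=\mathbf P_t*\mathbf B_t$, where $*$ is the column-wise Kronecker product.

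### 2.2. Identifiability

#### 2.2.1. Strict identifiability

**Definition 1.** A *competitor* of $\theta$ is an $r$-state parameter $\bar\theta$ with $\Phi(\bar\theta)=\Phi(\theta)$. The parameter $\theta$ is *strictly identifiable* in a model if every competitor in that model arises from $\theta$ by one relabeling of the states, common to all waves.

**Assumption 1.** The vector $\boldsymbol\pi$ is positive and $\mathbf A$ is invertible. There are waves $s\le t$ such that $\operatorname{rank}\mathbf F_s=\operatorname{rank}\mathbf B_t=r$ and each of $\mathbf P_s,\dots,\mathbf P_t$ has pairwise distinct columns.

Call $\mathbf A$ *acyclic* if the chain cannot return to a state it has left. Learning without forgetting has this property.

**Theorem 1 (Strict identifiability).** *Under Assumption 1, $\theta$ is strictly identifiable in each of the following cases.*

*(a) The model is unrestricted, $t=s+2$, and no row of $\mathbf A$ is a rearrangement of another row.*

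*(b) The model requires the transition matrix to have a positive diagonal, $t=s+1$, and $\mathbf A$ is acyclic.*

*(c) The model requires $\mathbf P_s=\mathbf P_{s+1}$, and either $t=s+1$, or $t=s$ and $\operatorname{rank}\mathbf P_s=r$.*

The proof is in Appendix A.

**Remark 1.** The rank conditions in Assumption 1 hold whenever some emission matrix before wave $s$, and some emission matrix after wave $t$, have rank $r$; see (A2). Hence the last case of (c) contains Theorem 1 of Liu and Culpepper (2025) and removes its stationarity assumption. Cases (a) and (b) need no repeated item, and no individual emission matrix needs to have rank $r$.

#### 2.2.2. Generic identifiability

A *transition pattern* is a set $\mathcal G\subseteq[r]^2$ that contains every pair $(i,i)$. Let $\Omega_{\mathcal G}$ consist of the parameters with $A_{ij}=0$ for $(i,j)\notin\mathcal G$. The complete pattern gives the unrestricted model. Other patterns impose absorbing states or an order of learning.

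**Definition 2.** The model $\Omega_{\mathcal G}$ is *generically identifiable* if almost every parameter, for Lebesgue measure on $\Omega_{\mathcal G}$, is strictly identifiable in it. It is *generically locally identifiable* if the Jacobian of $\Phi$ on $\Omega_{\mathcal G}$ has full column rank almost everywhere.

Under local identifiability, almost every parameter has finitely many competitors. Otherwise almost every parameter lies on a curve of competitors.

**Theorem 2 (Exact local threshold).** *Let $T=2m$ and $q_t=q_{T+1-t}\ge2$ for all $t$. Put*

$$c=\prod_{t=1}^m q_t-\sum_{t=1}^m(q_t-1).$$

*If $r\le c$, then $\Omega_{\mathcal G}$ is generically locally identifiable for every pattern $\mathcal G$. If $r>c$, the unrestricted model is not generically locally identifiable.*

The proof is in Appendix B. We next turn to global uniqueness.

**Theorem 3 (Generic identifiability).** *Let every wave have $q\ge2$ categories. For every pattern $\mathcal G$, the model $\Omega_{\mathcal G}$ is generically identifiable in each of the following cases.*

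*(a) $T=2m+1$, $m\ge3$, and $r\le q^m-m(q-1)$.*

*(b) $T=2m$, $m\ge4$, $q\ge3$, and $r\le(q-1)(q^{m-1}-m)+1$.*

*(c) $T=2m$, $m\ge4$, $r\le(1-\varepsilon)q^m$, and $q^m\ge N_0(\varepsilon)$. Here $\varepsilon>0$ is arbitrary and $N_0$ depends only on $\varepsilon$.*

The proof is in Appendix C.

**Remark 2.** By Theorem 2, the leading constant in (c) is optimal. For $T=2m$, one of $\mathbf F_t$ and $\mathbf B_t$ has at most $q^{m-1}$ rows. Kruskal's inequality for $(\mathbf F_t,\mathbf P_t,\mathbf B_t)$ therefore fails at every wave once $r>q^{m-1}+q-2$. Part (c) goes beyond that limit by a factor asymptotic to $q$.

The following obstructions complement Theorems 1 and 3.

**Proposition 1.** *The unrestricted model has the following properties.*

*(a) Let $T=3$, let $\mathbf A$ be invertible, and let $\boldsymbol\pi,\mathbf P_1,\mathbf P_3$ be positive. Every transition matrix sufficiently near $\mathbf A$ belongs to a competitor.*

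*(b) If $T=4$, the model is not generically identifiable.*

*(c) If $T=2m+1$, all $q_t=q$, and $r>q+q^2+\dots+q^m$, then no parameter with positive $\mathbf A$ is identifiable.*

The proof is in Appendix D. Thus the five waves allowed by Theorem 1(a) and the four allowed by Theorem 1(b) are minimal. Also, Theorem 3(a) is asymptotically within a factor $q/(q-1)$ of the best possible bound.

## 3. Heterogeneous restricted HMMs

An item that measures one of several attributes has repeated emission columns. Neither Assumption 1 nor a generic result for unrestricted emissions covers a sequence of such items, so we treat this case separately.

### 3.1. Overview and definitions

Identify a state with the set $\alpha\subseteq[K]$ of mastered attributes, so that $r=2^K$.

**Definition 3 (Single-item learning RHMM).** The vector $\boldsymbol\pi$ is positive. The matrix $\mathbf A$ has a positive diagonal, and $A(\alpha,\beta)=0$ unless $\alpha\subseteq\beta$. Wave $t$ consists of one binary item that measures a known attribute $k(t)$. Its success probability is $h_t$ if $k(t)\in Z_t$ and $g_t$ otherwise, where $g_t<h_t$ are unknown.

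Attributes may be acquired jointly, and the acquisition of one may depend on all the others. Each item has its own guessing and slipping probabilities. For $K=1$ with constant item parameters, this is knowledge tracing (Corbett & Anderson, 1994), whose identifiability is discussed by Doroudi and Brunskill (2017).

### 3.2. Identifiability

**Theorem 4 (Shortest identifying schedule).** *If $T=4K$ and the attributes are measured in the order $1,\dots,K$ four times, then $\Phi$ is injective on the single-item learning RHMM. If a schedule measures some attribute at most three times, then $\Phi$ is not injective. In particular, no schedule with $T<4K$ identifies every parameter.*

The proof is in Appendix E.

## 4. Practical considerations for assessment design

The first decision concerns the amount of testing at each wave. When long booklets are feasible, the outer booklets should have full column rank and the inner booklets should distinguish every pair of states. Theorem 1 then calls for four waves if learning is irreversible, and for five under condition (a). The booklets may be entirely different.

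When each wave contains one unrestricted item, Table 1 gives the exact local limit. For six or more waves, one further item makes the same number of states globally identifiable for almost all parameters. The proof shows that this item may be binary.

**Table 1.** Largest $r$ for which the unrestricted model is generically locally identifiable

| Categories | $T=4$ | $T=6$ | $T=8$ | $T=10$ |
|---|---|---|---|---|
| 2 | 2 | 5 | 12 | 27 |
| 3 | 5 | 21 | 73 | 233 |
| 5 | 17 | 113 | 609 | 3105 |

When each item measures one attribute and skills are retained, Theorem 4 recommends four passes through the attributes in a fixed order. All of these statements concern the population distribution. They do not guarantee precise estimates at a given sample size.

## 5. Discussion

A constant transition matrix can replace repeated items as the link between waves. For an even number of waves, we obtained the exact local limit on the number of states and the asymptotically exact global limit. We also found the shortest identifying schedule of single-attribute items.

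Several questions remain. We have not determined the exact global threshold for $T=2m$, and our proof gives no explicit value of $N_0(\varepsilon)$. For odd $T$, the upper and lower bounds differ asymptotically by the factor $q/(q-1)$. Finally, the upper bounds concern the complete pattern, and sparse patterns may support more states.

## Appendix

## A. Proof of Theorem 1

### A.1. Properties of the forward and backward matrices

Let $\mathbf M_t$ be the response distribution with rows indexed by $(Y_1,\dots,Y_{t-1})$ and columns by the remaining responses. The Markov property gives

$$\mathbf F_{t+1}=(\mathbf F_t*\mathbf P_t)\mathbf A,\qquad \mathbf B_t=\mathbf C_{t+1}\mathbf A^\top,\qquad \mathbf M_t=\mathbf F_t\mathbf C_t^\top.\tag{A1}$$

Summing out $Y_t$ maps $\mathbf F_t*\mathbf P_t$ to $\mathbf F_t$ and $\mathbf C_t$ to $\mathbf B_t$. Hence $\operatorname{rank}\mathbf C_t\ge\operatorname{rank}\mathbf B_t$. If $\mathbf A$ is invertible, the rank of $\mathbf F_t$ is nondecreasing in $t$ and the rank of $\mathbf B_t$ is nonincreasing.

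Let $\mathbf D_u$ be the diagonal matrix of the distribution of $Z_u$. It is invertible when $\boldsymbol\pi>0$ and $\mathbf A$ is invertible, since $\mathbf A$ then has no zero column. Summing out all responses except $Y_u$ gives

$$\mathbf F_t\mapsto\mathbf P_u\mathbf D_u\mathbf A^{t-u}\quad(u<t),\qquad \mathbf C_t\mapsto\mathbf P_u(\mathbf A^\top)^{u-t}\quad(u\ge t).\tag{A2}$$

For $u>t$, the second formula also applies to $\mathbf B_t$. This is the collapsing property of Liu and Culpepper (2025), written without stationarity.

**Lemma 1.** *Let $\boldsymbol\pi>0$, let $\mathbf A$ be invertible, and let $\operatorname{rank}\mathbf C_t=r$. A competitor with $\bar{\mathbf A}=\mathbf A$ and $\bar{\mathbf C}_t=\mathbf C_t$ equals $\theta$.*

*Proof.* By (A1), $\bar{\mathbf F}_t=\mathbf F_t$. The column sums of $\mathbf F_t$ are $\boldsymbol\pi^\top\mathbf A^{t-1}$, which determines $\boldsymbol\pi$ and every $\mathbf D_u$. Now (A2) determines every $\mathbf P_u$. □

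The next lemma iterates the standard uniqueness argument for a three-way array with two factors of full rank. We write $\operatorname{col}$ for column space.

**Lemma 2.** *Let $\mathbf A$ be invertible, let $\operatorname{rank}\mathbf B_t=r$, and let each of $\mathbf P_s,\dots,\mathbf P_t$ have distinct columns. If $\operatorname{col}\bar{\mathbf C}_s=\operatorname{col}\mathbf C_s$, there are permutation matrices $\Pi_s,\dots,\Pi_t$ such that*

$$\bar{\mathbf P}_u=\mathbf P_u\Pi_u,\quad\bar{\mathbf B}_u=\mathbf B_u\Pi_u\quad(s\le u\le t),\qquad\bar{\mathbf A}=\Pi_u^\top\mathbf A\Pi_{u+1}\quad(s\le u<t).$$

*Proof.* The matrices $\mathbf B_u$ and $\mathbf C_u$ have rank $r$ for $u\le t$. Write a column of $\bar{\mathbf C}_s$ as $\bar p\otimes\bar b=\sum_i\gamma_i\,p_i\otimes b_i$, where $p_i$ and $b_i$ are the columns of $\mathbf P_s$ and $\mathbf B_s$. Summing out $Y_s$ gives $\bar b=\sum_i\gamma_ib_i$. Therefore

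$$\sum_i\gamma_i(p_i-\bar p)\otimes b_i=0,\qquad\sum_i\gamma_i=1.$$

The $b_i$ are independent and the $p_i$ are distinct, so one $\gamma_i$ equals one and the others vanish. Since $\bar{\mathbf C}_s$ has rank $r$, we obtain $\bar{\mathbf C}_s=\mathbf C_s\Pi_s$.

If $s<t$, the equality $\bar{\mathbf C}_{s+1}\bar{\mathbf A}^\top=\mathbf C_{s+1}\mathbf A^\top\Pi_s$ shows that $\operatorname{col}\bar{\mathbf C}_{s+1}=\operatorname{col}\mathbf C_{s+1}$. Repeating the argument gives $\Pi_{s+1}$. Cancelling $\mathbf C_{s+1}$ in the same equality then gives $\bar{\mathbf A}=\Pi_s^\top\mathbf A\Pi_{s+1}$. Continue to wave $t$. □

### A.2. Aligning the labels

The matrix $\mathbf M_s$ has rank $r$. Its row space thus equals both $\operatorname{col}\mathbf C_s$ and $\operatorname{col}\bar{\mathbf C}_s$, and Lemma 2 applies. We may relabel the competitor so that one chosen $\Pi_u$ is the identity. By Lemma 1, it then suffices to prove $\bar{\mathbf A}=\mathbf A$.

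(a) Take $\Pi_{s+1}=\mathbf I$. Then $\bar{\mathbf A}=\Pi_s^\top\mathbf A=\mathbf A\Pi_{s+2}$. Each row of $\Pi_s^\top\mathbf A$ is a rearrangement of the corresponding row of $\mathbf A$, so $\Pi_s=\mathbf I$.

(b) Take $\Pi_s=\mathbf I$. Since $\bar{\mathbf A}=\mathbf A\Pi_{s+1}$ has a positive diagonal, the associated permutation $\sigma$ satisfies $A_{i,\sigma(i)}>0$ for all $i$. A nontrivial cycle of $\sigma$ would contradict acyclicity.

(c) Take $\Pi_s=\mathbf I$, so that $\bar{\mathbf P}_{s+1}=\bar{\mathbf P}_s=\mathbf P_s=\mathbf P_{s+1}$. If $t=s+1$, distinctness of the columns forces $\Pi_{s+1}=\mathbf I$. If $\operatorname{rank}\mathbf P_s=r$, collapse $\bar{\mathbf B}_s=\mathbf B_s$ to $\mathbf P_s\bar{\mathbf A}^\top=\mathbf P_s\mathbf A^\top$ and cancel $\mathbf P_s$. □

## B. Proof of Theorem 2

Put $N=\prod_{t\le m}q_t$ and $d=\sum_{t\le m}(q_t-1)$, so that $c=N-d$.

### B.1. Necessity

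The unrestricted parameter space has dimension $r^2-1+2rd$. The $N\times N$ matrix $\mathbf M_{m+1}$ has rank at most $r$, and its entries sum to one. For $r\le N$, such matrices form a variety of dimension $2Nr-r^2-1$. An injective Jacobian therefore requires $r\le N-d$. For $r>N$, the number of parameters exceeds $N^2-1$.

### B.2. The Jacobian at the identity transition matrix

Let $\Theta_{\mathcal G}$ be the complex affine space defined by the equality constraints of $\Omega_{\mathcal G}$. The map $\Phi$ is polynomial on this space. A proper subvariety of $\Theta_{\mathcal G}$ meets $\Omega_{\mathcal G}$ in a null set, so it suffices to find one complex point with an injective Jacobian. As in Allman et al. (2009), we specialize to $\mathbf A=\mathbf I$, which is allowed by every pattern. In the algebraic arguments below, *generic* means outside a proper subvariety.

Let $U_m=\mathbb C^{q_1}\otimes\dots\otimes\mathbb C^{q_m}$. A *profile* is a tensor $x=x^1\otimes\dots\otimes x^m$ whose factors each have entries summing to one. Profiles form an irreducible variety that spans $U_m$.

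Let $\tau(x)$ be the $d$-dimensional tangent space at $x$. It is spanned by the tensors obtained by replacing one factor of $x$ with a vector of sum zero. Put $\hat\tau(x)=\mathbb Cx\oplus\tau(x)$.

Define a linear operator $\Gamma_x$ by its values on profiles:

$$\Gamma_xz=\sum_{t=1}^{m-1}z^1\otimes\dots\otimes z^t\otimes x^{t+1}\otimes\dots\otimes x^m.$$

The $t$th summand sums out the last $m-t$ factors and replaces them with those of $x$. These summands are commuting projections that fix $x$ and preserve $\tau(x)$. Hence $\Gamma_x$ preserves $\tau(x)$, has nonnegative eigenvalues, and satisfies $\Gamma_xx=(m-1)x$.

For profiles $x_1,\dots,x_r$ and $\lambda>0$, define

$$
\begin{aligned}
J_\lambda(H,\xi,\eta)={}&\sum_{i,j}H_{ij}\big(\Gamma_{x_j}x_i\otimes x_j+\lambda\,x_i\otimes x_j+x_i\otimes\Gamma_{x_i}x_j\big)\\
&+\sum_j\big(\xi_j\otimes x_j+x_j\otimes\eta_j\big),
\end{aligned}\tag{B1}
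$$

where $H\in\mathbb C^{r\times r}$ and $\xi_j,\eta_j\in\tau(x_j)$.

Order the last $m$ waves backward. Take $\mathbf A=\mathbf I$, take $\boldsymbol\pi$ uniform, and give state $i$ the emission vector $x_i^t$ at waves $t$ and $T+1-t$. All emission vectors are still varied separately when differentiating.

The derivative of $\Phi$ with respect to $A_{ij}$ sums over the $2m-1$ possible times of a move from $i$ to $j$. It equals $\pi_i$ times the coefficient of $H_{ij}$ in $J_1$. Thus the Jacobian is $J_1$ composed with the substitution

$$H_{ij}=\pi_i\,\delta A_{ij}+\frac{1\{i=j\}\,\delta\pi_i}{2m-1},$$

with $\xi_i$ and $\eta_i$ equal to $\pi_i$ times the variations of the two profiles of state $i$. This substitution is injective because the rows of $\delta\mathbf A$ sum to zero.

Injectivity of $J_1$ is preserved when profiles are deleted. The following lemma therefore completes the proof.

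### B.3. An inductive construction

Call $x_1,\dots,x_c$ *regular* if $U_m=\operatorname{span}(x_1,\dots,x_c)\oplus\tau(x_j)$ for every $j$. Regular profiles are independent, by dimension. The same count $N-d$ occurs for unbalanced tensors (Abo et al., 2009). Here we must also control the terms involving $\Gamma$.

**Lemma 3.** *For all $m\ge1$ and $\lambda>0$, there are regular profiles $x_1,\dots,x_c$ for which $J_\lambda$ is injective.*

*Proof.* For regular profiles, let $\Lambda^j$ be the matrix of $\Gamma_{x_j}$ on $U_m/\tau(x_j)$:

$$\Gamma_{x_j}x_k\equiv\sum_i\Lambda^j_{ik}x_i\pmod{\tau(x_j)}.$$

If $L$ is the span of the profiles, the sum of $L\otimes L$, the spaces $\tau(x_j)\otimes x_j$, and the spaces $x_j\otimes\tau(x_j)$ is direct. This follows by reducing each tensor factor modulo $L$ in turn. Consequently, $J_\lambda$ is injective exactly when the equations

$$\lambda H_{ij}+\sum_k\Lambda^j_{ik}H_{kj}+\sum_k\Lambda^i_{jk}H_{ik}=0\qquad(i,j\in[c])\tag{B2}$$

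force $H=0$.

We use induction on $m$. For $m=1$, we have $c=1$ and $\Gamma=0$, so the claim is immediate. For $m\ge2$, write $U_m=U'\otimes\mathbb C^q$, with primes denoting quantities for the first $m-1$ factors. Then

$$c=qc'+(q-1)(d'-1).$$

*Step 1: Choosing the profiles.* Take profiles $u_1^0,\dots,u_{c'}^0$ in $U'$ that satisfy the lemma for $\lambda+2$, and let $L^0$ be their span. Nearby configurations also satisfy it.

Consider the map from configurations to their spans. Its differential is the natural map $\bigoplus_j\tau(u^0_j)\to\operatorname{Hom}(L^0,U'/L^0)$, which is an isomorphism by regularity. By the inverse function theorem, every subspace near $L^0$ is spanned by a configuration near $u^0$.

Choose a hyperplane $W$ of $L^0$ that contains no $u_j^0$. Since $\dim U'/W=d'+1\ge2$, there are distinct $c'$-dimensional subspaces $L_1,\dots,L_q$ that contain $W$ and are arbitrarily near $L^0$. Any two intersect in $W$. Each $L_y$ is spanned by profiles outside $W$ that satisfy the lemma for $\lambda+2$.

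Let *block* $y$ consist of the profiles $u\otimes e_y$, where $u$ runs through those profiles and $e_y$ is the $y$th unit vector. The blocks together span $V=\bigoplus_yL_y\otimes e_y$. Add $(q-1)(d'-1)$ generic profiles, called *extra* profiles.

*Step 2: Regularity.* Let $x=u\otimes e_y$ belong to a block. An element of $\tau(x)$ has the form $\xi\otimes e_y+u\otimes v$, where $\xi\in\tau(u)$ and $v$ has sum zero. Suppose it lies in $V$. For $y'\ne y$ we have $u\notin L_{y'}$, so $v_{y'}=0$. Thus $v=0$, and $\xi\in L_y\cap\tau(u)=0$. Hence $V\cap\tau(x)=0$.

Next let $x=u\otimes p$ be extra, so that $d'\ge2$. By genericity, every $p_y$ is nonzero, and $u$ lies in no $L_y$ and outside the proper subspace $L_1+L_2$. Moreover,

$$U'=W\oplus\hat\tau(u),\tag{B3}$$

because this open condition holds at $u_1^0$.

An element of $\hat\tau(x)$ has the form $\xi\otimes p+u\otimes v$, with $\xi\in\tau(u)$ and $v$ arbitrary. If it lies in $V$, then $\xi+(v_y/p_y)u\in L_y$ for all $y$. Subtracting the first two relations gives $v_1/p_1=v_2/p_2$. Hence $\xi+(v_1/p_1)u\in W$, and (B3) gives $\xi=0$. It follows that $v=0$, so $V\cap\hat\tau(x)=0$.

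Since profiles span $U_m$, the remaining generic profiles extend each of these direct sums to $U_m$. The whole configuration is therefore regular.

*Step 3: The matrices $\Lambda^j$.* If $x_j=u_j\otimes e_y$ is in block $y$, the image of $\Gamma_{x_j}$ lies in $U'\otimes e_y=(L_y\oplus\tau(u_j))\otimes e_y$. Hence

$$\Lambda^j_{ik}=0\quad\text{if $j$ is in a block and $i$ is outside that block.}\tag{B4}$$

If $x_j=u\otimes p$ is extra, the image lies in $U'\otimes p$. By (B3), this space is contained in $V+\hat\tau(x_j)$. Hence

$$\Lambda^j_{ik}=0\quad\text{if $i\ne j$ are both extra.}\tag{B5}$$

Finally, for $j$ and $k$ in the same block,

$$\Gamma_{x_j}x_k=(\Gamma_{u_j}u_k+u_k)\otimes e_y.\tag{B6}$$

*Step 4: Solving (B2).* Let $i$ be extra. By (B4) and (B5), the first sum in (B2) vanishes for all $j\ne i$. Thus $\lambda\mathbf I+\Lambda^i$ maps the transposed $i$th row of $H$ to a multiple of $e_i$. This matrix is invertible and has $e_i$ as an eigenvector. Therefore $H_{ij}=0$ for $j\ne i$, and symmetrically $H_{ji}=0$. The $(i,i)$ equation becomes $(\lambda+2m-2)H_{ii}=0$.

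If $i$ and $j$ are in different blocks, (B4) reduces (B2) to $\lambda H_{ij}=0$. By (B6), the equations that remain within each block are those for its profiles in $U'$, with $\lambda+2$ in place of $\lambda$. They have only the zero solution. □

## C. Proof of Theorem 3

### C.1. Reduction to a column space

**Lemma 4.** *Let $q_s,q_{s+1},q_{s+2}\ge2$ and $q_{s+3}\cdots q_T\ge r$. For almost every $\theta\in\Omega_{\mathcal G}$, each competitor in $\Omega_{\mathcal G}$ with $\operatorname{col}\bar{\mathbf C}_s=\operatorname{col}\mathbf C_s$ is a relabeling of $\theta$.*

*Proof.* The matrix $\mathbf B_{s+2}$ has rank $r$ when $\mathbf A=\mathbf I$ and the states emit distinct deterministic words after wave $s+2$. It therefore has rank $r$ almost everywhere. The other hypotheses on $\theta$ in Lemmas 1 and 2 also hold almost everywhere. After relabeling, we obtain $\bar{\mathbf C}_{s+1}=\mathbf C_{s+1}$ and $\bar{\mathbf A}=\Pi_s^\top\mathbf A=\mathbf A\Pi_{s+2}$.

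Almost surely, a row of $\mathbf A$ with two or more permitted entries contains no entry equal to one and is not a rearrangement of another row. So $\Pi_s$ can move only the states that $\mathcal G$ forces to be absorbing. If it moved any of them, $\bar{\mathbf A}$ would have fewer diagonal ones than $\mathcal G$ requires. This count is unchanged by relabeling. Thus $\Pi_s=\mathbf I$, and Lemma 1 applies. □

### C.2. Parts (a) and (b)

**Lemma 5.** *Let $q_2,q_3,q_4\ge2$ and $q_5\cdots q_T\ge r$. Suppose that merging two or more categories of the first wave into one gives a generically locally identifiable model. Then the original model is generically identifiable.*

*Proof.* Let $\zeta$ be the parameter of the merged model, and let category 1 be among those merged. For almost every $\zeta$, there are finitely many merged competitors. There are therefore finitely many possible matrices $\bar{\mathbf C}_2$, and this list depends only on $\zeta$.

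Given $\zeta$, the first row $p^\top$ of $\mathbf P_1$ ranges over an open box in $\mathbb R^r$, apart from its boundary. The vector of probabilities $P(Y_1=1,Y_2,\dots,Y_T)$ is $\mathbf C_2\mathbf A^\top\mathbf D_1p$. It must lie in $\operatorname{col}\bar{\mathbf C}_2$.

Almost surely, $\mathbf C_2\mathbf A^\top\mathbf D_1$ has rank $r$. Each candidate with $\operatorname{col}\bar{\mathbf C}_2\ne\operatorname{col}\mathbf C_2$ then confines $p$ to a proper subspace. By Fubini's theorem, the column spaces agree for all competitors of almost every $\theta$. Apply Lemma 4 with $s=2$. □

For (a), merge all categories of the first wave. The remaining $2m$ waves form an HMM with initial distribution $\mathbf A^\top\boldsymbol\pi$. This change of parameters is locally invertible when $\det\mathbf A\ne0$. Theorem 2 and Lemma 5 apply, since $q^{2m-3}\ge r$.

For (b), Theorem 2 applies to the design $(q-1,q,\dots,q,q-1)$, for which $c=(q-1)(q^{m-1}-m)+1$. Now restore the last wave to $q$ categories. Merging two of them shows that a null vector of the Jacobian can involve only $\delta\mathbf P_T$. It then satisfies $\mathbf F_T\,\delta\mathbf P_T^\top=0$, and so vanishes because $\mathbf F_T$ generically has rank $r$. Lemma 5 applies, since $q^{2m-4}\ge r$.

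### C.3. Two geometric facts

For part (c), we use the principle that competitors of a generic parameter have the same tangent space. This principle also underlies identifiability criteria for tensor decompositions (Chiantini & Ottaviani, 2012). We will show that the tangent space determines $\operatorname{col}\mathbf B_w$ at a suitable wave $w$.

Fix $q$ and put $v=e_1-e_2\in\mathbb C^q$. For an integer $h\ge1$, set

$$w=h+1,\quad n=2h+1,\quad Q=q^h,\quad N=q^n,\quad d=n(q-1),\quad k=2Q+d,\quad\rho=N-k-1.$$

Take $h$ large enough that $Q^2\ge k+d+1$. Then $N\ge2k$. Note that $\rho/N\to1$ as $h\to\infty$.

Write $U_n=\mathbb C^Q\otimes\mathbb C^q\otimes\mathbb C^Q$. For a profile $u=f_u\otimes p_u\otimes g_u$, define

$$
\begin{gathered}
z(u)=f_u\otimes v\otimes g_u,\qquad
E(u)=f_u\otimes v\otimes\mathbb C^Q+\mathbb C^Q\otimes v\otimes g_u,\\
\mathcal Z_f=f\otimes v\otimes\mathbb C^Q,\qquad
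\mathcal Z=\bigcup_{f\in\mathbb C^Q}\mathcal Z_f,\qquad
\mathcal K(u)=\big(\mathcal Z\cup E(u)\big)+\hat\tau(u).
\end{gathered}
$$

**Lemma 6.** *For each profile $u$, the span of $N-k$ generic profiles meets $\mathcal K(u)$ only in zero.*

*Proof.* The closure $\mathcal K$ of $\mathcal K(u)$ is a cone of dimension at most $(2Q-1)+(d+1)=k$. Independence together with avoidance of $\mathcal K\setminus\{0\}$ is a Zariski open condition. It suffices to find one example, for which we use the classical Hankel argument of Prony and Sylvester.

Choose coordinates on each $\mathbb C^q$ whose first coordinate is the sum of the entries. Let $\gamma(a)$ be the profile whose $t$th factor has coordinates $(a^{yq^{t-1}})_{y=0}^{q-1}$. Its tensor coordinates are $(1,a,\dots,a^{N-1})$. Take generic $a_1,\dots,a_{N-k}$, and suppose that

$$0\ne z=\sum_l\alpha_l\gamma(a_l)\in\mathcal K.$$

Let $S$ sum out factor $w$. Then $Sz\in S\hat\tau(u)$, a space of dimension at most $d+1$. The curve $S\gamma(a)$ spans a space of dimension $Q^2\ge k+d+1$. Hence any $k$ of the vectors $S\gamma(a_l)$ are independent modulo $S\hat\tau(u)$, and more than $k$ coefficients $\alpha_l$ are nonzero.

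By its Vandermonde factorization, the matrix $(z_{i+j})$, with $0\le i<k$ and $0\le j\le N-k$, has rank $k$. It annihilates the coefficient vector of $\prod_l(a-a_l)$. For each such $z$, the projective kernel has dimension $N-2k$. As $z$ varies in $\mathcal K$, these kernels cover a set of dimension at most $(k-1)+(N-2k)<N-k$. That set does not contain a generic polynomial of degree $N-k$, a contradiction. □

The condition in Lemma 6 is constructible jointly in $u$ and the other profiles, and it holds generically for each $u$. A generic finite family of profiles $u_i$ therefore has the following properties:

- **(G1)** The vectors $f_{u_i}$ are pairwise nonproportional.
- **(G2)** Any $\rho+1$ or fewer members are independent. Their span meets $\mathcal Z$ only in zero, and meets $\mathcal K(u_j)$ only in zero for every other member $u_j$.

For the second fact, consider a space $\mathbb C^Q\otimes\mathbb C^q\otimes V$ and the cone $\Sigma=\{f\otimes v\otimes b\}$ in it. Its projectivization is smooth and compact. Its tangent space at $z=f\otimes v\otimes b\ne0$ is

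$$T_z\Sigma=f\otimes v\otimes V+\mathbb C^Q\otimes v\otimes b.$$

Say that a subspace $\mathcal T$ *isolates* pairwise nonproportional, nonzero tensors $z_i$ if

$$\mathcal T\cap\Sigma=\bigcup_i\mathbb Cz_i\qquad\text{and}\qquad\mathcal T\cap T_{z_i}\Sigma=\mathbb Cz_i\ \text{ for all }i.$$

**Lemma 7.** *Isolation persists under small perturbations of $(\mathcal T,z_1,z_2,\dots)$ that preserve $\dim\mathcal T$ and the inclusions $z_i\in\mathcal T\cap\Sigma$.*

*Proof.* The second condition is open. If the first failed along a sequence of perturbations tending to zero, there would be additional intersection points in projective space. By compactness, a subsequence would converge to some $[z_i]$. The lines joining these points to the perturbed $[z_i]$ lie in the perturbed subspaces. A limit of these lines is tangent to $\mathbb P\Sigma$ at $[z_i]$ and lies in $\mathbb P\mathcal T$. This contradicts the second condition. □

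### C.4. Part (c)

*Step 1: One block.* Take $\rho$ generic profiles in $U_n$, with span $L$. As $\lambda\to\infty$, the map $J_\lambda(H/\lambda,\xi,\eta)$ tends to

$$J_\infty(H,\xi,\eta)=\sum_{i,j}H_{ij}u_i\otimes u_j+\sum_j(\xi_j\otimes u_j+u_j\otimes\eta_j).$$

This map is injective because (G2) gives $L\cap\tau(u_j)=0$. We claim that its image isolates the tensors $z_j=z(u_j)\otimes u_j$.

Write an element of the image as

$$z=\sum_j\omega_j\otimes u_j+\sum_ju_j\otimes\eta_j,\qquad\omega_j\in L+\tau(u_j).$$

If $z\in\Sigma$, then $z\in\mathcal Z_f\otimes U_n$ for some $f$. If $z\in T_{z_l}\Sigma$, the same holds with $f=f_{u_l}$, up to a term in $E(u_l)\otimes u_l$. In either case, reduce the second factor modulo $L$. Since $L\cap\mathcal Z_f=0$, every $\eta_j$ vanishes.

It follows that $\omega_j\in\mathcal Z_f$, except that $\omega_l\in E(u_l)$ in the tangent case. By (G2), $\omega_j\in\hat\tau(u_j)$. The elements of $\hat\tau(u_j)$ annihilated by $S$ have the form $f_{u_j}\otimes v'\otimes g_{u_j}$. Hence $\omega_j$ is a multiple of $z(u_j)$. By (G1), at most one $\omega_j$ is nonzero, and in the tangent case it can only be $\omega_l$. This proves the claim.

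Apply Lemma 7, varying the profiles and $1/\lambda$. There are a neighborhood $\mathcal N$ of this configuration and a number $\lambda_0$ such that $J_\lambda$ is injective and its image isolates the $z_j$, for all configurations in $\mathcal N$ and all $\lambda\ge\lambda_0$.

*Step 2: Many blocks.* Let $m\ge n+3$ be large enough that $\lambda=1+2(m-n)\ge\lambda_0$. For each word $\nu=(\nu_{n+1},\dots,\nu_m)$ over $[q]$, choose a configuration in $\mathcal N$. Make these choices so that their union satisfies (G1) and (G2).

Write $i\in\nu$ for membership in block $\nu$, and let $L_\nu$ be the span of its profiles. Put $x_i=u_i\otimes e_\nu\in U_m$, where $e_\nu=e_{\nu_{n+1}}\otimes\dots\otimes e_{\nu_m}$. We show that $J_1$ is injective for these $\rho q^{m-n}$ profiles and that its image isolates

$$z_i=z(u_i)\otimes e_\nu\otimes x_i.$$

Decompose $U_m\otimes U_m$ into *cells* $U_n\otimes e_\nu\otimes U_n\otimes e_\mu$. The *level* of an off-diagonal cell $(\nu,\mu)$ is the largest position at which the two words differ. Diagonal cells have level zero. Formula (B1) shows the following.

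- If $i\in\nu$, $j\in\mu$, and $(\nu,\mu)$ has level $\ell>0$, then $H_{ij}$ contributes $\kappa H_{ij}u_i\otimes u_j$ to that cell, where $\kappa=1+2(m-\ell)$. Its other contributions lie in cells of lower level.
- For $j\in\mu$, expand the part of $\xi_j$ at a position $\ell>n$ in the vectors $e_y-e_{\mu_\ell}$. Each coefficient multiplies $u_j\otimes u_j$ in exactly one off-diagonal cell, and otherwise contributes only to $(\mu,\mu)$. The same holds for $\eta_j$.
- The remaining unknowns contribute only to diagonal cells. On cell $(\nu,\nu)$, they act as the map $J_\lambda$ of block $\nu$.

Suppose that $z=J_1(H,\xi,\eta)$ lies in $\Sigma$ or in some $T_{z_l}\Sigma$. Every off-diagonal cell of $z$ then lies in $\mathcal Z_f\otimes U_n$, for one vector $f$. Process these cells in decreasing order of level. Once the unknowns at higher levels vanish, cell $(\nu,\mu)$ gives

$$\kappa\sum_{i\in\nu,\,j\in\mu}H_{ij}u_i\otimes u_j+\sum_{j\in\mu}\alpha_ju_j\otimes u_j+\sum_{i\in\nu}\beta_iu_i\otimes u_i\in\mathcal Z_f\otimes U_n,$$

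where $\alpha_j$ and $\beta_i$ are the tangent coefficients assigned to this cell, if any.

By (G2), $u_j\notin L_\nu+\mathcal Z_f$ for $j\in\mu$. Reducing the first factor modulo this space gives $\alpha_j=0$. Since $L_\nu\cap\mathcal Z_f=0$, we then have $\kappa\sum_jH_{ij}u_j+\beta_iu_i=0$ for each $i\in\nu$. Independence gives $H_{ij}=\beta_i=0$.

Only the maps $J_\lambda$ on the diagonal cells remain. Taking $z=0$ proves injectivity. If $z\in\Sigma$, Step 1 shows that each diagonal cell is a multiple of some $z_i$ with $f_{u_i}$ proportional to $f$. By (G1), at most one cell is nonzero. If $z\in T_{z_l}\Sigma$, the same argument eliminates the blocks that do not contain $l$, and Step 1 shows that the remaining cell is a multiple of $z_l$. This proves isolation.

*Step 3: Generic parameters.* Let $r\le\rho q^{m-n}$ and retain $r$ of these profiles. As in Appendix B.2, they define a point $\theta_0\in\Theta_{\mathcal G}$ with an injective Jacobian.

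For any $\theta$, let $\mathcal T_\theta$ be the image of the Jacobian. Differentiating column $i$ of $\mathbf P_w$ in direction $v$ shows that $\mathcal T_\theta$ contains

$$z_i(\theta)=(\mathbf F_w)_{\cdot i}\otimes v\otimes(\mathbf B_w)_{\cdot i}.$$

At $\theta_0$, these are nonzero multiples of the retained $z_i$. The space $\mathcal T_{\theta_0}$ lies in the image of $J_1$ from Step 2, and by injectivity it contains no discarded $z_i$. Thus it isolates the $z_i(\theta_0)$.

By Lemma 7, isolation holds on a Euclidean neighborhood of $\theta_0$. It is a constructible condition, so it holds on a nonempty Zariski open set $\Theta^\circ$. Shrink this set so that the Jacobian is injective, $\det\mathbf A\ne0$, and $\operatorname{rank}\mathbf B_w=r$ throughout it.

Let $X$ be the Zariski closure of $\Phi(\Theta_{\mathcal G})$. It is irreducible, and $\dim X=\dim\Theta_{\mathcal G}$. Both its singular locus and the closure of $\Phi(\Theta_{\mathcal G}\setminus\Theta^\circ)$ have smaller dimension. For generic $\theta$, the point $\Phi(\theta)$ avoids both sets. Every competitor $\bar\theta$ then belongs to $\Theta^\circ$, and

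$$\mathcal T_{\bar\theta}=T_{\Phi(\theta)}X=\mathcal T_\theta.$$

Each $z_i(\bar\theta)$ is therefore a nonzero multiple of some $z_j(\theta)$. This gives $\operatorname{col}\bar{\mathbf B}_w=\operatorname{col}\mathbf B_w$, and hence $\operatorname{col}\bar{\mathbf C}_{w+1}=\operatorname{col}\mathbf C_{w+1}$. Lemma 4 applies with $s=w+1$, since $q^{2m-w-3}\ge r$.

*Step 4: Uniformity.* For fixed $q$, choose $h$ with $\rho/N\ge1-\varepsilon$. Steps 1–3 prove (c) for all sufficiently large $m$, independently of $r$ and $\mathcal G$. For $m\ge4$, the bound in (b) is at least $(1-1/q)(1-4/q^3)q^m$. Thus (b) proves (c) for all sufficiently large $q$. Only finitely many pairs $(q,m)$ remain, and $N_0(\varepsilon)$ can be chosen to exclude them. □

## D. Proof of Proposition 1

(a) Keep $\mathbf P_2$, and define

$$\bar{\mathbf P}_1\bar{\mathbf D}_1=\mathbf P_1\mathbf D_1\mathbf A\bar{\mathbf A}^{-1},\qquad\bar{\mathbf P}_3=\mathbf P_3\mathbf A^\top(\bar{\mathbf A}^\top)^{-1}.$$

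The entries of the first matrix sum to one, as does each column of the second. Both matrices are positive for $\bar{\mathbf A}$ near $\mathbf A$. They define a valid parameter with the same $\mathbf F_2$, $\mathbf P_2$, and $\mathbf B_2$.

(b) We may assume $q_2\ge2$, because identifiability of a design with a one-category second wave would contradict the argument in (a), applied at wave 3 with $\mathbf A^2$ before it. Take positive emissions, positive $\boldsymbol\pi$, distinct columns in $\mathbf P_2$, and a permutation matrix $\Pi\ne\mathbf I$. Set

$$\bar{\mathbf A}=\mathbf A\Pi,\quad\bar{\mathbf P}_2=\mathbf P_2,\quad\bar{\mathbf P}_3=\mathbf P_3\Pi,\quad\bar{\mathbf P}_4=\mathbf P_4\mathbf A^\top\Pi(\bar{\mathbf A}^\top)^{-1},$$

and define $\bar{\mathbf P}_1\bar{\mathbf D}_1$ as in (a). For $\mathbf A$ near $\mathbf I$, this is a valid parameter with the same $\mathbf F_2$, $\mathbf P_2$, and $\mathbf B_2$. It is not a relabeling, because $\bar{\mathbf P}_2=\mathbf P_2$ and $\bar{\mathbf A}\ne\mathbf A$. Identifiability thus fails on an open set.

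(c) Counting equations gives nonzero vectors $a,b\in\mathbb R^r$ such that $(\mathbf F_t*\mathbf P_t)a=0$ for $t\le m$ and $\mathbf C_tb=0$ for $t\ge m+2$. In particular, the entries of $b$ sum to zero. For small $\delta$, the matrix $\mathbf A+\delta ab^\top$ is stochastic. By (A1), substituting it for $\mathbf A$ leaves $\mathbf F_{m+1}$ and $\mathbf B_{m+1}$ unchanged. This gives infinitely many competitors. □

## E. Proof of Theorem 4

### E.1. Relating two competitors

Put $\varphi_t=(Y_t-g_t)/(h_t-g_t)$, with responses coded as zero and one. Given the chain, $\varphi_t$ has mean $1\{k(t)\in Z_t\}$. For $S\subseteq[K]$, the quantity

$$E\Big[1\{Z_{K+1}=\alpha\}\prod_{j\in S}\varphi_j\Big]$$

vanishes unless $S\subseteq\alpha$, and it is positive for $S=\alpha$. These quantities form a nonsingular triangular matrix whose rows are linear combinations of the rows of $\mathbf F_{K+1}$. Similarly,

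$$E\Big[\prod_{j\notin S}(1-\varphi_{3K+j})\,\Big|\,Z_{3K}=\alpha\Big]$$

vanishes unless $\alpha\subseteq S$, and it is positive for $S=\alpha$. Since $\mathbf A$ is triangular and invertible, $\mathbf F_t$ and $\mathbf B_t$ have rank $r$ for every $t\in I=\{K+1,\dots,3K\}$. The same is true for any competitor in the model.

For $t\in I$, the equality $\mathbf F_t\mathbf B_t^\top=\bar{\mathbf F}_t\bar{\mathbf B}_t^\top$ gives an invertible matrix $G_t$ with

$$\bar{\mathbf F}_t=\mathbf F_tG_t,\qquad\mathbf B_t^\top=G_t\bar{\mathbf B}_t^\top,\qquad G_t\mathbf 1=\mathbf 1.$$

Summing out $Y_{t+1}$ in the middle identity gives

$$\mathbf AG_{t+1}=G_t\bar{\mathbf A}\qquad(t,t+1\in I).\tag{E1}$$

Let $R_t$ be the diagonal matrix of success probabilities at wave $t$. The probabilities with $Y_t=1$ give $R_tG_t=G_t\bar R_t$. The two diagonal matrices have the same eigenvalues, so the ordering $g_t<h_t$ implies $\bar R_t=R_t$. Therefore

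$$G_t(\alpha,\beta)=0\quad\text{if $\alpha$ and $\beta$ disagree on attribute $k(t)$.}\tag{E2}$$

For an attribute $j$, consider the space of column vectors supported on the states that omit $j$. It is preserved by $\mathbf A$, $\bar{\mathbf A}$, and their inverses. By (E2), it is preserved by $G_{K+j}$, and then by every $G_t$ through (E1). As this holds for all $j$, we have $G_t(\alpha,\beta)=0$ unless $\alpha\subseteq\beta$.

### E.2. Showing that every $G_t$ is the identity

We use downward induction on $\alpha$. Suppose that the rows indexed by strict supersets of $\alpha$ are identity rows for all $t\in I$. Put $a=A(\alpha,\alpha)$, $\gamma_t=G_t(\alpha,\alpha)$, and $x_t(\beta)=G_t(\alpha,\beta)$ for $\beta\supsetneq\alpha$. Row $\alpha$ of (E1) reads

$$a\gamma_{t+1}=\bar A(\alpha,\alpha)\gamma_t,$$

$$a\,x_{t+1}(\beta)=\sum_{\alpha\subsetneq\delta\subseteq\beta}x_t(\delta)\bar A(\delta,\beta)+\gamma_t\bar A(\alpha,\beta)-A(\alpha,\beta).\tag{E3}$$

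Thus $\gamma_t$ is a geometric sequence with a positive ratio. Suppose it is not constant. Then $\gamma_{t+K}-\gamma_t$ has a fixed sign $\epsilon\in\{-1,1\}$. Put $\Delta_t=\epsilon(x_{t+K}-x_t)$. Subtracting two instances of (E3) gives

$$a\,\Delta_{t+1}(\beta)\ge\sum_{\alpha\subsetneq\delta\subseteq\beta}\Delta_t(\delta)\bar A(\delta,\beta)\qquad(K+1\le t<2K).\tag{E4}$$

We claim that $\Delta_{K+j}(\beta)\ge0$ whenever $\beta\setminus\alpha\subseteq[j]$. If $j\in\beta\setminus\alpha$, this entry is zero by (E2). Otherwise $\beta\setminus\alpha\subseteq[j-1]$, and the claim follows from (E4) by induction on $j$.

Taking $j=K$ and using the row sums of $G_t$, we obtain

$$0\le\sum_{\beta\supsetneq\alpha}\Delta_{2K}(\beta)=-\epsilon(\gamma_{3K}-\gamma_{2K})<0.$$

This contradiction shows that $\gamma_t$ is constant.

Next use upward induction on $\beta$. If $x_t(\delta)=0$ for all $t$ and all $\alpha\subsetneq\delta\subsetneq\beta$, then (E3) becomes

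$$a\,x_{t+1}(\beta)=\bar A(\beta,\beta)x_t(\beta)+\sigma$$

for a constant $\sigma$. Choose $j\in\beta\setminus\alpha$. By (E2), $x_t(\beta)$ vanishes at $t=K+j$ and $t=2K+j$. Iterating from the first time expresses the value at the second as a positive multiple of $\sigma$. Hence $\sigma=0$, and the recursion gives $x_t(\beta)=0$ throughout $I$.

The row sums now give $\gamma_t=1$, which completes the downward induction. Thus $G_t=\mathbf I$, $\bar{\mathbf A}=\mathbf A$, and $\bar{\mathbf C}_t=\mathbf C_t$ for $t\in I$. Lemma 1 gives $\bar\theta=\theta$.

### E.3. Necessity

Suppose that an attribute is measured $n\le3$ times. Consider the submodel in which the attributes start and evolve independently, and fix the parameters of all other attributes. The response distribution then depends on the chosen attribute only through the distribution of its $n$ responses, which has $2^n-1$ free coordinates.

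That attribute has $2n+2$ free parameters: an initial probability, a learning probability, and two probabilities per item. For $0\le n\le3$, we have $2n+2>2^n-1$. A continuous map from an open subset of a Euclidean space into a space of smaller dimension cannot be injective. □
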